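# A Short Proof of the Berry-Esseen Bound for Studentized U-Statistics

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Lin's bound $O(n^{-\delta/2})$, $0<\delta\le 1$, for a non-degenerate U-statistic of degree two in i.i.d. observations, studentized by the jackknife. The proof needs two moments of the kernel and $2+\delta$ moments of its first projection. The only quoted result is a list of elementary properties of the solution of Stein's equation.

Keywords: Studentized U-statistics, Berry-Esseen bound, Stein's method.

## 1. Introduction and result

Consider i.i.d. observations $X_1,\dots,X_n$, $n\ge3$, and a symmetric kernel $h$ with mean $\theta=Eh(X_1,X_2)$. The associated U-statistic and the jackknife estimator of its asymptotic variance are

$$U_n=\binom n2^{-1}\sum_{i<j}h(X_i,X_j),\qquad S_n^2=\frac{4(n-1)}{(n-2)^2}\sum_{i=1}^n\Big[\frac1{n-1}\sum_{j\ne i}h(X_i,X_j)-U_n\Big]^2 .$$

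With $\Phi$ the standard normal distribution function, put

$$\Delta_n=\sup_x\big|P(\sqrt n(U_n-\theta)/S_n<x)-\Phi(x)\big|,$$

where the ratio may be given any value when $S_n=0$. Put also

$$g(X_1)=E(h(X_1,X_2)\mid X_1)-\theta,\qquad \sigma_g^2=Eg(X_1)^2,\qquad \sigma_h^2=\operatorname{Var}h(X_1,X_2).$$

Throughout, $\sigma_g>0$.

Asymptotic normality of the ratio goes back to Arvesen (1969). The rate $n^{-1/2}$ was proved with $4.5$ moments of $h$ by Callaert and Veraverbeke (1981), with four by Zhao (1983), and with three by Wang, Jing and Zhao (2000). Bentkus and Götze (1996) treated Student's statistic. Lin (1997) obtained $\Delta_n=O(n^{-\delta/2})$ when $E|h(X_1,X_2)|^{2+\delta}<\infty$, $0<\delta\le1$, through a long chain of estimates for characteristic functions.

When $E|g(X_1)|^3<\infty$, Bentkus, Jing and Zhou (2009) obtained the rate $n^{-1/2}$ from any moment of $h$ of order greater than $5/3$, and Jing, Liu, Wang and Zhou (2026) reached $5/3$. We do not recover these refinements below two moments.

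The closest work in method is that of Shao, Zhang and Zhou (2016), corrected by Leung, Shao and Zhang (2023), whose theorem for U-statistics assumes three moments of $h$. That proof combines Stein's method with censored summands, an exponential randomized concentration inequality, nonuniform estimates for the Stein solution, and moment calculations for an expansion of $S_n^2$.

Our purpose is a simpler proof of Lin's theorem, which we obtain in the following form.

**Theorem.** *Let $0<\delta\le1$. Assume that $\sigma_g>0$, $Eh(X_1,X_2)^2<\infty$ and $E|g(X_1)|^{2+\delta}<\infty$. There is an absolute constant $C$ such that, for all $n\ge3$,*

$$\Delta_n\le C\varepsilon,\qquad\text{where}\quad \varepsilon=\frac{E|g(X_1)|^{2+\delta}}{\sigma_g^{2+\delta}\,n^{\delta/2}}+\frac{\sigma_h}{\sigma_g\sqrt n}.$$

*In particular, $\Delta_n=O(n^{-\delta/2})$ if $E|h(X_1,X_2)|^{2+\delta}<\infty$ and $\sigma_g>0$.*

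The last assertion follows from the first by Jensen's inequality.

Two choices keep the proof short. First, we treat $S_n$ as the length of a vector and never expand its square. The triangle inequality and four second moments then control all the remainders. Second, we insert the whole ratio into Stein's equation. The sum of squares that arises there is cancelled by the denominator, so the denominator need not be linearized. No Berry-Esseen theorem, even for sums, is used.

The other ingredients are known. The method is that of Stein (1972), and the derivation of (2.10) adapts his concentration argument, presented in Ho and Chen (1978). Leave-one-out remainders are used as in Chen and Shao (2007). Shao (2005) applied Stein's method to Student's statistic. Censoring the denominator appears in Leung, Shao and Zhang (2023), and in Zhang (2024), who applies Stein's method to self-normalized sums of locally dependent variables.

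## 2. Proof

We use the following standard facts.

**Lemma** (Chen, Goldstein and Shao 2011, Lemmas 2.2 and 2.3). *For each real $x$, the function $f_x(w)=\sqrt{2\pi}\,e^{w^2/2}\Phi(w\wedge x)(1-\Phi(w\vee x))$ is absolutely continuous and satisfies*

$$f_x'(w)-wf_x(w)=I(w\le x)-\Phi(x),$$

*where this equation defines $f_x'$ at $w=x$. The functions $f_x(w)$, $f_x'(w)$ and $wf_x(w)$ are at most $1$ in absolute value, and $wf_x(w)$ is nondecreasing.*

Below, $c$ denotes absolute constants, and $O(\varepsilon)$ denotes a quantity of absolute value at most $c\varepsilon$. We write $|\cdot|$ for Euclidean length and $\|Z\|=(E|Z|^2)^{1/2}$. After shifting and rescaling $h$, we have $\theta=0$ and $\sigma_g=1$. We may take $\varepsilon\le1/2$, since $\Delta_n\le1$.

*The denominator as a length.* Put

$$\xi_i=\frac{g(X_i)}{\sqrt n},\qquad \varphi_{ij}=h(X_i,X_j)-g(X_i)-g(X_j),\qquad \rho_i=\frac1{(n-2)\sqrt n}\sum_{j\ne i}\varphi_{ij}.$$

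Let $\xi=(\xi_i)$, $\rho=(\rho_i)$, $W=\sum_i\xi_i$ and $V=|\xi|$, so that $\|W\|=\|V\|=1$. Let $\mathbf 1=(1,\dots,1)$, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$. The row sums

$$\sum_{j\ne i}h(X_i,X_j)=(n-2)\sqrt n\,(\xi_i+\rho_i)+\sqrt n\,W$$

have average $(n-1)U_n$. Hence $S_n^2=\frac{4n}{n-1}|\Pi(\xi+\rho)|^2$, and for $S_n>0$,

$$\frac{\sqrt n\,U_n}{S_n}=\frac A{|Y|},\qquad A=W+D,\quad Y=\xi+R, \tag{2.1}$$

where

$$D=\Big(\sqrt{1-\tfrac1n}-1\Big)W+\frac1{n\sqrt{n-1}}\sum_{i<j}\varphi_{ij},\qquad R=\Pi\rho-\frac Wn\mathbf 1 .$$

Define $D_*$ and $R_*$ by replacing $\xi_1$ and all $\varphi_{1j}=\varphi_{j1}$ by zero in these formulas. *Every variable with a subscript $*$ will be a function of $X_2,\dots,X_n$ alone, and so independent of $\xi_1$.*

Since $E(\varphi_{12}\mid X_1)=0$, the variables $\xi_i$ and $\varphi_{jk}$, $j<k$, are mutually orthogonal, and $2+E\varphi_{12}^2=\sigma_h^2\le n\varepsilon^2$. As $\Pi$ is a contraction with range orthogonal to $\mathbf 1$,

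$$\begin{aligned}
\|D\|^2&\le\frac1{n^2}+\frac{\sigma_h^2}{2n}, &\qquad \|D-D_*\|^2&\le\frac1{n^3}+\frac{\sigma_h^2}{n^2},\\
\|R\|^2&\le\frac{(n-1)\sigma_h^2}{(n-2)^2}+\frac1n, &\qquad \|R-R_*\|^2&\le\frac{2(n-1)\sigma_h^2}{n(n-2)^2}+\frac1{n^2}.
\end{aligned}$$

By symmetry, the first coordinate of $R$ satisfies $\|R_1\|^2=\|R\|^2/n$.

Let $A_*=W-\xi_1+D_*$, and let $Y_*$ be $\xi+R_*$ with its first coordinate replaced by zero. With $e_1=(1,0,\dots,0)$, put

$$r=|A-A_*-\xi_1|+|Y-Y_*-\xi_1e_1|\le|D-D_*|+|R_1|+|R-R_*|.$$

The preceding estimates give

$$\|D\|+\|R\|+\sqrt n\,\|r\|\le c\varepsilon,\qquad \|A\|+\|A_*\|\le c. \tag{2.2}$$

No further calculation with the kernel is needed.

*Small denominators.* Since $1\wedge t\le t^\delta$ for $t\ge0$,

$$nE\xi_1^2(1\wedge|\xi_1|)\le\varepsilon. \tag{2.3}$$

Also $I(|\xi_1|>2\varepsilon)\le(1\wedge|\xi_1|)/(2\varepsilon)$ and $nE\xi_1^2=1$, so

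$$nE\xi_1^2I(|\xi_1|\le2\varepsilon)\ge\tfrac12. \tag{2.4}$$

Thus $V^2$ dominates the sum $\sum_i\xi_i^2I(|\xi_i|\le2\varepsilon)$, which has mean at least $1/2$ and variance at most $4\varepsilon^2$. By Chebyshev's inequality and (2.2),

$$P(|Y|<\tfrac12)\le P(V^2<\tfrac49)+P(|R|>\tfrac16)\le c\varepsilon^2. \tag{2.5}$$

Put

$$B=|Y|\vee\tfrac12,\qquad b=1/B,\qquad T=bA.$$

These are symmetric functions of $X_1,\dots,X_n$, and $b\le2$. By (2.1), (2.5) and the continuity of $\Phi$, it suffices to prove that $|P(T\le x)-\Phi(x)|\le c\varepsilon$ for every $x$.

We have $|B-V|\le|R|+I(|Y|<\frac12)$, so (2.2) and (2.5) also give

$$E|b^2V^2-1|\le\|bV+1\|\,\|bV-1\|\le6\|V-B\|\le c\varepsilon. \tag{2.6}$$

*Removing one observation.* Put

$$B_*=|Y_*|\vee\tfrac12,\qquad b_*=1/B_*,\qquad T_*=b_*A_*,\qquad a=b_*\xi_1,$$

and note that $b_*\le2$ and $|a|\le2|\xi_1|$. We measure the error in replacing $(b,T)$ by $(b_*,T_*+a)$ by

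$$\eta=1\wedge\big(|b-b_*|+|T-T_*-a|\big).$$

Because $Y_*$ is orthogonal to $e_1$ and $2B_*\ge1$,

$$B_*\le|Y_*+\xi_1e_1|\vee\tfrac12\le(B_*^2+\xi_1^2)^{1/2}\le B_*+\xi_1^2 .$$

The triangle inequality now yields

$$|b-b_*|\le4|B-B_*|\le4(\xi_1^2+r). \tag{2.7}$$

Moreover,

$$T-T_*-a=b(A-A_*-\xi_1)+(b-b_*)(A_*+\xi_1).$$

Hence $\eta\le c(1+|A_*|)(\xi_1^2+r)$ when $|\xi_1|\le1$. When $|\xi_1|>1$ we use $\eta\le1$. By the independence of $\xi_1$ and $A_*$, the Cauchy-Schwarz inequality, (2.2) and (2.3),

$$nE(|\xi_1|+\xi_1^2)\eta\le c\,\big\|1+|A_*|\big\|\Big(nE\xi_1^2(1\wedge|\xi_1|)+n\|\xi_1\|\,\|r\|\Big)\le c\varepsilon. \tag{2.8}$$

Let $f$ be any function with $|f|\le1$ and Lipschitz constant at most $1$. Then $|bf(T)-b_*f(T_*+a)|\le4\eta$. Using first $T=bW+bD$, symmetry and (2.2), and then (2.8), we get

$$E\,Tf(T)=nE\,\xi_1bf(T)+O(\varepsilon)=nE\,af(T_*+a)+O(\varepsilon).$$

Since $E\,af(T_*)=E\xi_1\cdot E\,b_*f(T_*)=0$, this can be written as

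$$E\,Tf(T)=nE\,a[f(T_*+a)-f(T_*)]+O(\varepsilon). \tag{2.9}$$

We apply this identity twice.

*A concentration bound.* For all real $y$ and all $t\ge0$,

$$E\,b_*^2I(|T_*-y|\le t)\le c\,[\varepsilon+(1\wedge t)]. \tag{2.10}$$

To see this, put $s=t+4\varepsilon$. If $s>1$, the bound follows from $b_*\le2$. Otherwise take $f(w)=(-s)\vee((w-y)\wedge s)$ in (2.9). As $f$ is nondecreasing, $a[f(T_*+a)-f(T_*)]$ is nonnegative. It equals $b_*^2\xi_1^2$ when $|T_*-y|\le t$ and $|\xi_1|\le2\varepsilon$. By independence and (2.4),

$$\tfrac12E\,b_*^2I(|T_*-y|\le t)\le E\,Tf(T)+c\varepsilon\le sE|T|+c\varepsilon\le c(t+\varepsilon),$$

which proves (2.10).

*Stein's equation.* Fix $x$ and let $f=f_x$. By (2.6), symmetry, the bound $|b^2-b_*^2|\le4\eta$ and (2.8),

$$Ef'(T)=E\,b^2V^2f'(T)+O(\varepsilon)=nE\,b^2\xi_1^2f'(T)+O(\varepsilon)=nE\,a^2f'(T)+O(\varepsilon).$$

Subtracting (2.9) and using the lemma, we obtain

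$$P(T\le x)-\Phi(x)=n\int_0^1E\,a^2[f'(T)-f'(T_*+ua)]\,du+O(\varepsilon). \tag{2.11}$$

Let $\mu$ be the Stieltjes measure of the nondecreasing function $wf(w)$ plus a unit mass at $x$. By the lemma, $\mu(\mathbb R)\le3$ and $|f'(v)-f'(w)|\le\mu([v,w])$ for $v\le w$.

If $|T-T_*-a|\le|\xi_1|$, then $T$ and $T_*+ua$, $0\le u\le1$, both lie in

$$J=[\,T_*-3|\xi_1|,\ T_*+3|\xi_1|\,].$$

Otherwise $\eta\ge1\wedge|\xi_1|$, and so $a^2\le4\xi_1^2\le4(|\xi_1|+\xi_1^2)\eta$. In either case,

$$a^2|f'(T)-f'(T_*+ua)|\le\xi_1^2b_*^2\mu(J)+8(|\xi_1|+\xi_1^2)\eta. \tag{2.12}$$

Since $(b_*,T_*)$ is independent of $\xi_1$, Fubini's theorem and (2.10) give

$$E\big(b_*^2\mu(J)\mid\xi_1\big)=\int E\big(b_*^2I(|T_*-y|\le3|\xi_1|)\mid\xi_1\big)\,\mu(dy)\le c\,[\varepsilon+(1\wedge|\xi_1|)].$$

Inserting (2.12) into (2.11) and applying (2.8) and (2.3), we conclude that

$$|P(T\le x)-\Phi(x)|\le c\,nE\xi_1^2[\varepsilon+(1\wedge|\xi_1|)]+c\varepsilon\le c\varepsilon .$$

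The theorem follows. ∎
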